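# A Short Proof of Strong Convergence for the Improved Alternating CQ Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** He, Zhu and Tan added a fixed anchor to Moudafi's alternating CQ algorithm in order to obtain strong convergence for solvable split equality problems in Hilbert spaces. Their theorem assumes vanishing, non-summable anchor weights and non-increasing step sizes in a range determined by the operator norms. We give a short, self-contained proof. One estimate, whose error term is the gap of a quadratic penalty problem, shows that the iterates converge to the solution nearest to the anchor. The step sizes may also tend to zero, provided that the anchor weights tend to zero faster.

**Keywords:** split equality problem; alternating CQ algorithm; strong convergence; quadratic penalty

## 1. Introduction

Throughout, $\mathcal H_1,\mathcal H_2,\mathcal H_3$ are real Hilbert spaces, the sets $C\subseteq\mathcal H_1$ and $Q\subseteq\mathcal H_2$ are nonempty, closed and convex, and $A:\mathcal H_1\to\mathcal H_3$, $B:\mathcal H_2\to\mathcal H_3$ are bounded linear operators. The split equality problem (SEP) asks for

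$$u\in C,\quad v\in Q\quad\text{with}\quad Au=Bv. \tag{1}$$

We assume that its solution set $\Omega$ is nonempty. The case $B=I$ is the split feasibility problem of Censor and Elfving [1], for which Byrne [2] introduced the CQ algorithm. For the SEP, Moudafi [3] studied the weak convergence of the alternating CQ algorithm

$$\begin{cases}u_{n+1}=P_C\big(u_n-\rho_nA^*(Au_n-Bv_n)\big),\\ v_{n+1}=P_Q\big(v_n+\rho_nB^*(Au_{n+1}-Bv_n)\big).\end{cases} \tag{2}$$

Yu and Wang [4] gave variants that do not require the operator norms. Other schemes for the SEP converge strongly, such as those of Shi, Chen and Wu [5] and the Halpern-type [6] schemes of Li, Tan and Zhou [7]. He, Zhu and Tan [8] inserted an anchor $(a_0,b_0)$ directly into (2):

$$\begin{cases}u_{n+1}=P_C\big((1-\alpha_n)a_0+\alpha_n(u_n-\rho_nA^*(Au_n-Bv_n))\big),\\ v_{n+1}=P_Q\big((1-\alpha_n)b_0+\alpha_n(v_n+\rho_nB^*(Au_{n+1}-Bv_n))\big).\end{cases} \tag{3}$$

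Put $\kappa=\max\{\|A\|^2,\|B\|^2\}$, the larger of the spectral radii of $A^*A$ and $B^*B$. Theorem 1 of [8] states that (3) converges strongly to a solution if $\alpha_n\in(0,1)$, the sequence $\{\rho_n\}$ is non-increasing, and, for some $\varepsilon>0$,

$$\alpha_n\to1,\qquad \sum_{n=0}^\infty(1-\alpha_n)=\infty,\qquad \varepsilon<\rho_n<\frac1\kappa-\varepsilon. \tag{4}$$

The argument in [8] is the only one for this theorem that we know of. It first proves boundedness by an energy estimate, and then derives a second energy estimate. It shows that the error term of the second has a finite upper limit, and that two residuals and the differences of successive iterates vanish along a subsequence. It ends with weak cluster points and a lemma of Xu [9]. The analysis of simultaneous updates in [7] has a similar plan.

Our proof needs one estimate, with no preliminary study of boundedness, residuals or successive differences. It rests on two observations.

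- If the anchor term is kept exactly and the residual is evaluated at the *new* iterate, the two combine into a quadratic penalty function. The error is then bounded by a quantity that does not depend on the iterates.
- After division by $1-\kappa\rho$, the usual energy is non-decreasing in the step size $\rho$. Reducing the step size therefore produces no extra error.

The ingredients have earlier sources. The undivided energy is the one used in [3,8], and the cancellation behind it also occurs for alternating proximal methods [10]. Closest in viewpoint is the work of Attouch, Cabot, Frankel and Peypouquet [11], who treat the constraint $Au=Bv$ by an implicit alternating method with a vanishing weight on the objective. Lemma 1 below is a form of the standard proximal-gradient inequality (compare [12]), and Lemma 2 is the classical convergence of the quadratic penalty method, which goes back to Courant [13]. The last lines of the main proof are the usual argument for Xu's lemma. We prove all of these in the form needed.

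Section 2 contains the two lemmas. Section 3 proves the theorem and then the version with contractions, which is stated in [8] without a separate proof. Section 4 concludes.

## 2. Preliminaries

We use two textbook facts about a nonempty closed convex subset $D$ of a Hilbert space. Every bounded sequence in $D$ has a subsequence converging weakly to a point of $D$. Also, a point $x\in D$ is the metric projection $P_Dy$ if and only if

$$\langle y-x,\,x'-x\rangle\le0\qquad\text{for all }x'\in D. \tag{5}$$

**Lemma 1.** *Suppose that $0\in C$, $\alpha\in(0,1)$, $\rho>0$ and $\rho\|A\|^2\le1$. For $a,u\in\mathcal H_1$ and $h\in\mathcal H_3$, the point $x=P_C\big((1-\alpha)a+\alpha(u-\rho A^*(Au-h))\big)$ satisfies*

$$\|x\|^2\le\alpha\big(\|u\|^2-\rho\|Au\|^2+\rho\|h\|^2-\rho\|Ax-h\|^2\big)+(1-\alpha)\big(\|a\|^2-\|x-a\|^2\big).$$

**Proof.** Taking $x'=0$ in (5) and expanding the inner products gives

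$$\begin{aligned}0&\le2(1-\alpha)\langle a-x,x\rangle+2\alpha\langle u-x,x\rangle+2\alpha\rho\langle h-Au,Ax\rangle\\ &=(1-\alpha)\big(\|a\|^2-\|x\|^2-\|x-a\|^2\big)+\alpha\big(\|u\|^2-\|x\|^2-\|x-u\|^2\big)\\ &\quad+\alpha\rho\big(\|h\|^2-\|Ax-h\|^2-\|Au\|^2+\|A(x-u)\|^2\big).\end{aligned}$$

Discard the nonpositive term $-\alpha\big(\|x-u\|^2-\rho\|A(x-u)\|^2\big)$. □

For $z=(u,v)$ in $\mathcal H=\mathcal H_1\times\mathcal H_2$, write $\|z\|^2=\|u\|^2+\|v\|^2$ and $Lz=Au-Bv$. Then $\Omega=(C\times Q)\cap\ker L$ is closed and convex.

**Lemma 2.** *For every $w\in\mathcal H$, the penalty gap*

$$g_w(\lambda)=\operatorname{dist}(w,\Omega)^2-\inf_{z\in C\times Q}\big(\|z-w\|^2+\lambda\|Lz\|^2\big),\qquad\lambda>0, \tag{6}$$

*is nonnegative and tends to $0$ as $\lambda\to\infty$.*

**Proof.** The choice $z=P_\Omega w$ shows that $g_w\ge0$. If $g_w$ does not tend to $0$, there are $r<\operatorname{dist}(w,\Omega)^2$, $\lambda_k\to\infty$ and $y_k\in C\times Q$ such that $\|y_k-w\|^2+\lambda_k\|Ly_k\|^2\le r$. Then $Ly_k\to0$, and a subsequence of $\{y_k\}$ converges weakly to a point $y$ of the bounded closed convex set $\{z\in C\times Q:\|z-w\|^2\le r\}$. Since $L$ is weakly continuous, $Ly=0$. Thus $y\in\Omega$, contrary to the choice of $r$. □

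## 3. Main Results

Let $\alpha_n\in(0,1)$, let $\{\rho_n\}$ be positive and non-increasing, and suppose that

$$\kappa\rho_0<1,\qquad\sum_{n=0}^\infty(1-\alpha_n)=\infty,\qquad\frac{1-\alpha_n}{\rho_n}\to0. \tag{7}$$

Since $\rho_n\le\rho_0$, these conditions force $\alpha_n\to1$. They follow from (4), so the next result contains Theorem 1 of [8].

**Theorem 1.** *Let $\Omega\ne\emptyset$ and let $\{\alpha_n\}$, $\{\rho_n\}$ be as above. For every starting point and every anchor $w=(a_0,b_0)$ in $\mathcal H$, the sequence $z_n=(u_n,v_n)$ defined by (3) converges strongly to $P_\Omega w$.*

**Proof.** Subtract $P_\Omega w$ from $C\times Q$, from $w$ and from every $z_n$. This preserves (3), because $LP_\Omega w=0$. We may therefore assume that $P_\Omega w=0$, so that $0\in C$, $0\in Q$ and $\operatorname{dist}(w,\Omega)=\|w\|$. For $z=(u,v)$, put

$$\Phi_\rho(z)=\|z\|^2-\rho\|Au\|^2.$$

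Apply Lemma 1 to the first line of (3) with $h=Bv_n$. Apply it to the second line with $Q,B$ in place of $C,A$ and with $h=Au_{n+1}$. When we add the results, the terms $\|Bv_n\|^2$ cancel. Dropping $-\alpha_n\rho_n\|Au_{n+1}-Bv_n\|^2$ leaves

$$\begin{aligned}\|z_{n+1}\|^2\le{}&\alpha_n\big(\Phi_{\rho_n}(z_n)+\rho_n\|Au_{n+1}\|^2-\rho_n\|Lz_{n+1}\|^2\big)\\&+(1-\alpha_n)\big(\|w\|^2-\|z_{n+1}-w\|^2\big).\end{aligned} \tag{8}$$

Subtract $\rho_n\|Au_{n+1}\|^2$ from both sides. Since $\alpha_n<1$ and $z_{n+1}\in C\times Q$, definition (6) gives

$$\Phi_{\rho_n}(z_{n+1})\le\alpha_n\Phi_{\rho_n}(z_n)+(1-\alpha_n)g_w(\lambda_n),\qquad\lambda_n=\frac{\alpha_n\rho_n}{1-\alpha_n}\to\infty. \tag{9}$$

For $0<\rho\le\rho_0$, the quantity

$$\frac{\Phi_\rho(z)}{1-\kappa\rho}=\|z\|^2+\frac{\rho}{1-\kappa\rho}\big(\kappa\|z\|^2-\|Au\|^2\big) \tag{10}$$

is at least $\|z\|^2$ and is non-decreasing in $\rho$, because $\|Au\|^2\le\kappa\|z\|^2$. Set $e_n=\Phi_{\rho_n}(z_n)/(1-\kappa\rho_n)$. Dividing (9) by $1-\kappa\rho_n$ and using $\rho_{n+1}\le\rho_n\le\rho_0$, we get

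$$e_{n+1}\le\alpha_ne_n+(1-\alpha_n)\frac{g_w(\lambda_n)}{1-\kappa\rho_0}.$$

Let $\eta>0$. By Lemma 2, there is an $m$ such that the last fraction is at most $\eta$ for all $n\ge m$. For these $n$ we have $e_{n+1}-\eta\le\alpha_n(e_n-\eta)$, and hence

$$\|z_n\|^2\le e_n\le\eta+e_m\prod_{k=m}^{n-1}\alpha_k.$$

The product tends to $0$ because $\sum(1-\alpha_k)=\infty$. As $\eta$ was arbitrary, $z_n\to0$. □

**Remark 1.** The proof also settles two points in the argument of [8]. In inequality (20) there, the coefficient $\rho_n$ of a positive term on the right is replaced by $\rho_{n+1}$, which the hypothesis $\rho_{n+1}\le\rho_n$ does not justify. Identity (10) handles this change of step size. Inequality (42) there needs the candidate limit to be identified as $P_\Omega w$, which is done here at the outset.

Theorem 1 is now fully proved. A further estimate extends it to anchors given by contractions, as in Corollary 1 of [8]. Let $f_i:\mathcal H_i\to\mathcal H_i$, $i=1,2$, have Lipschitz constants at most $c\in[0,1)$, and consider

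$$\begin{cases}u_{n+1}=P_C\big((1-\alpha_n)f_1(u_n)+\alpha_n(u_n-\rho_nA^*(Au_n-Bv_n))\big),\\ v_{n+1}=P_Q\big((1-\alpha_n)f_2(v_n)+\alpha_n(v_n+\rho_nB^*(Au_{n+1}-Bv_n))\big).\end{cases} \tag{11}$$

**Corollary 1.** *Under the hypotheses of Theorem 1, the sequence (11) converges strongly to the unique point $p\in\Omega$ with $p=P_\Omega F(p)$, where $F(u,v)=(f_1(u),f_2(v))$.*

**Proof.** The contraction $P_\Omega F$ has a unique fixed point $p$ by Banach's theorem. Translate as before, replacing $F$ by $F(\cdot+p)-p$, so that $p=0$. Put

$$w=\frac{2F(0)}{1-c},\qquad\theta=1-\kappa\rho_0,\qquad s_n=\frac{1-\alpha_n}{\alpha_n},\qquad\sigma_n=\frac{(1-c)s_n}{2}.$$

Since $P_\Omega F(0)=0$, (5) gives $P_\Omega w=0$.

Write $z=z_n$ and $z'=z_{n+1}$. Derive (8) with the anchor $F(z)$, this time keeping the terms discarded in Lemma 1. Their sum is at most $-\alpha_n\theta\|z'-z\|^2$. Rearranging and dividing by $\alpha_n$ gives

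$$\Phi_{\rho_n}(z')\le\Phi_{\rho_n}(z)-\rho_n\|Lz'\|^2-\theta\|z'-z\|^2+2s_n\langle F(z)-z',z'\rangle.$$

We have $\|F(z)-F(0)\|\le c\|z'\|+\|z'-z\|$ and $2s_n\|z'-z\|\|z'\|\le\theta\|z'-z\|^2+s_n^2\|z'\|^2/\theta$. For large $n$ we also have $s_n\le\theta(1-c)$, so the last two terms of the display sum to at most

$$2s_n\langle F(0),z'\rangle-(1-c)s_n\|z'\|^2=\sigma_n\big(\|w\|^2-\|z'-w\|^2-\|z'\|^2\big).$$

By (6) and $\Phi_{\rho_n}(z')\le\|z'\|^2$, it follows that

$$(1+\sigma_n)\Phi_{\rho_n}(z_{n+1})\le\Phi_{\rho_n}(z_n)+\sigma_ng_w(\rho_n/\sigma_n)$$

for large $n$. This is (9) with $\beta_n=1/(1+\sigma_n)$ in place of $\alpha_n$. Since $(1-\beta_n)/(1-\alpha_n)\to(1-c)/2>0$, the sequence $\{\beta_n\}$ also satisfies (7). The part of the proof of Theorem 1 after (9) now gives $z_n\to0$. □

## 4. Conclusions

For a solvable SEP, the strong convergence theorem of He, Zhu and Tan follows from the estimate (9), the identity (10) and the vanishing of the penalty gap. The proof identifies the limit as the solution nearest to the anchor. For non-increasing step sizes with $\kappa\rho_0<1$ and non-summable anchor weights, it also shows that the positive lower bound on $\rho_n$ can be replaced by $1-\alpha_n=o(\rho_n)$.
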